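# Memoryless decentralized stabilization of strongly connected linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based distributed MPC commonly assumes that static local laws $u_i=\mu_i(x_i)$ stabilize the coupled plant. We determine when such laws exist for discrete-time linear networks in which each input acts directly on its own subsystem and the input-to-state transfer matrix is strongly connected. They exist if and only if the plant can be stabilized centrally. The coupling may have any strength, and unstable decentralized fixed modes are allowed. The laws use no memory, time index or communication, and give global exponential stability with finite gain from process and measurement noise. The result extends to cascades. In particular, a network of controllable subsystems admits such laws for all but finitely many values of a common coupling gain. The laws are discontinuous, which cannot be avoided in general, and their overshoot may be very large.

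## 1. Introduction

Many distributed model predictive control (MPC) schemes add a static feedback on the prediction error to a locally optimized plan, following the tube method of Mayne et al. (2005). Their stability proofs need these local feedbacks to stabilize the coupled plant. Farina and Scattolini (2012) and Riverso and Ferrari-Trecate (2012) assume a stabilizing block-diagonal gain. The nested scheme of Baldivieso Monasterios et al. (2016) instead uses nonlinear invariance-inducing laws $u_i=\mu_i(x_i)$, and assumes that they are stabilizing. For linear gains, Hernandez et al. (2016) derive the assumption from the admissibility of the local tubes, which limits the coupling strength.

This raises a basic question: which plants can be stabilized by static local laws at all, once those laws may be nonlinear?

The known answers concern other classes of controller. Versions of the search for bounded static gains are NP-hard (Blondel and Tsitsiklis, 1997). Linear time-invariant dynamic controllers succeed exactly when there is no unstable fixed mode (Wang and Davison, 1973). Time-varying controllers can remove fixed modes by signalling through the plant (Kobayashi et al., 1978; Anderson and Moore, 1981; Gong and Aldeen, 1997), but they use internal states and a shared time index. For a single controller, Aeyels and Willems (1992) and Artstein and Weiss (2005) dispense with the internal state but keep the time index.

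In this paper we remove both. Suppose that each input acts directly on its own subsystem, and that the transfer matrix is strongly connected in the sense of Corfmat and Morse (1976). We show that static local laws then stabilize the plant whenever a centralized controller does. They do so robustly, and at rates arbitrarily close to the best centralized one. For cascades of such plants, they stabilize whenever any decentralized controllers do. We know of no earlier result of this kind.

The construction has two layers. The first is a periodic sequence of local gains that brings every state to zero. The second stores the time index in the plant: the state follows a shrinking tube, and each controller recognizes the current cross-section from its own measurement. The difficulty is that an arbitrary initial state may show different, false times to different controllers, none of which can remember having been misled. Our solution draws on signalling by quantized actions (Witsenhausen, 1968), zooming out (Brockett and Liberzon, 2000), and self-stabilizing clocks (Dijkstra, 1974; Gouda and Herman, 1990). The last two rely on stored variables, which are not available here.

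Section 2 states the problem and Section 3 constructs the laws. Synchronization and stability are proved in Section 4. Section 5 treats coupling strength and constraints, and Section 6 gives examples that mark the limits of the result.

*Notation:* $|\cdot|$ is the maximum norm. $B_j$ is the $j$th block column of $B$. A *gain* is a block-diagonal matrix $K=\operatorname{diag}(K_1,\dots,K_M)$. Graphs are directed and may have loops, and a walk has at least one edge. A PC-set is a compact convex neighbourhood of the origin. The letter $c$ denotes positive constants that may change from line to line.

## 2. Problem Statement

Consider the plant $x^+=Ax+Bu+w$, made up of the subsystems

$$
x_i^+=A_{ii}x_i+B_{ii}u_i+\sum_{j\ne i}(A_{ij}x_j+B_{ij}u_j)+w_i,\qquad i=1,\dots,M. \tag{1}
$$

Write $x_i=C_ix$. Controller $i$ measures $y_i=x_i+v_i$ and applies $u_i=\mu_i(y_i)$, where $w$ and $v$ are arbitrary noise sequences.

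**Assumption 1.** $B_{ii}\neq0$ for every $i$.

This is weaker than the usual requirement that $(A_{ii},B_{ii})$ be controllable.

The *neighbour graph* has an edge $j\to i$ when $[A_{ij}\ B_{ij}]\ne0$. We call its strongly connected components *clusters*. Deleting all subsystems outside a cluster leaves a plant of the form (1). The *signal graph* of a plant has an edge $j\to i$ when $C_iA^kB_j\ne0$ for some $k\ge0$, that is, when the transfer matrix from $u_j$ to $x_i$ is nonzero.

**Assumption 2.** The signal graph of each cluster is strongly connected.

If the signal graph of the whole plant is strongly connected, then there is one cluster and Assumption 2 holds. Let $\rho_*$ be the largest modulus of an uncontrollable eigenvalue of a cluster, with $\rho_*=0$ if there is none.

**Definition 1.** The laws $\mu_i$ *stabilize robustly at rate* $\rho\in(0,1)$ if, for some $c$, they satisfy $|\mu_i(y)|\le c|y|$ and every closed-loop trajectory satisfies

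$$
|x(t)|\le c\rho^t|x(0)|+c\sum_{s<t}\rho^{t-1-s}\big(|w(s)|+|v(s)|\big). \tag{2}
$$

The objective is to achieve this for any given $\rho\in(\rho_*,1)$.

## 3. Memoryless Control Laws

The main work concerns the controllable part of one cluster. Up to and including Proposition 3, we therefore consider

$$
x^+=Ax+Bu+w,\qquad y_i=C_ix+v_i, \tag{3}
$$

under the following conditions:

- $(A,B)$ is controllable;
- the stacked matrix $C$ of the $C_i$ is injective;
- $C_iB_i\ne0$ for every $i$;
- the signal graph is strongly connected.

Fix $\rho\in(0,1)$. A *product* will mean a finite product of matrices $A+BKC$, with possibly different gains $K$.

### 3.1 Periodic gains

We first show that a shared time index would make memory unnecessary.

**Proposition 1.** There are gains $K(0),\dots,K(P-1)$ such that
$$(A+BK(P-1)C)\cdots(A+BK(0)C)=0.$$

*Proof.* Let $\Pi$ be a product of least rank $r$, and suppose that $r\ge1$. Write $\Pi=UV$, where $U$ has $r$ independent columns and $V$ has $r$ independent rows. For any product $\Psi$ we have $\Pi\Psi\Pi=U(V\Psi U)V$. Minimality of $r$ thus implies that $V\Psi U$ is invertible.

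We first find a product $\Phi$ with $V\Phi B_j\ne0$ for all $j$. By controllability, $VA^{k_0}B_{i_0}\ne0$ for some $k_0,i_0$. Given $j$, take a walk $j=i_l\to\cdots\to i_0$ in the signal graph, with $C_{i_{q-1}}A^{k_q}B_{i_q}\ne0$ for $q=1,\dots,l$. Let $\Phi$ have $T=l+\sum_{q=0}^l k_q$ factors, and regard all their gains as independent variables. The expansion of $V\Phi B_j$ contains the term

$$
(VA^{k_0}B_{i_0})\,K_{i_0}\,(C_{i_0}A^{k_1}B_{i_1})\,K_{i_1}\cdots K_{i_{l-1}}\,(C_{i_{l-1}}A^{k_l}B_j),
$$

in which the gain blocks come from different factors. This is a nonzero polynomial. No other term involves the same set of blocks, so it cannot cancel. Since $C_iB_i\neq0$, inserting a loop in the walk increases $T$ by one. Hence one large $T$ serves for all $j$, and we may choose gains at which none of the $M$ polynomials vanishes.

Put $G=V\Phi$ and $Z=CU(GAU)^{-1}GB$. Every block column of $Z$ is nonzero, because $CU$ is injective and $GB_j\ne0$. The graph with an edge $j\to i$ whenever $Z_{ij}\ne0$ therefore has a cycle. Take a shortest one, so that there are no other edges among its vertices.

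Choose vectors with $q_i^\top Z_{ij}p_j\ne0$ on each edge of the cycle. Set $K_i=p_iq_i^\top$ on the cycle and $K_i=0$ elsewhere. Then

$$
\frac{\det\big(G(A+BKC)U\big)}{\det(GAU)}=\det(I+ZK)=1\pm\prod_{j\to i}q_i^\top Z_{ij}p_j ,
$$

where the product runs over the cycle. Rescaling one $p_j$ makes this zero. That contradicts the invertibility of $V\Psi U$ for $\Psi=\Phi(A+BKC)$. ∎

Extend $K(\tau)$ to all $\tau\in\mathbb Z$ with period $P$. The product over any $2P$ consecutive values of $\tau$ is then zero.

### 3.2 The clock signal

Give the edge $j\to i$ of the signal graph the length
$$r_{ij}=\min\{k\ge1: C_iA^{k-1}B_j\ne0\}.$$
Let $d_{ij}$ be the least length of a walk from $j$ to $i$, and let $d=\max_{i,j} d_{ij}$. Thus $d_{ii}=1$.

Call an edge *tight* if it is strictly shorter than every walk with the same endpoints and two or more edges. Loops are tight. Among the shortest walks from $j$ to $i$, one with the most edges consists entirely of tight edges.

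If $\Psi$ is any product of $k-1$ factors, then

$$
C_i\Psi B_j=\begin{cases}0,& k<d_{ij},\\ C_iA^{k-1}B_j,& k=d_{ij}\text{ and } j\to i\text{ is tight}.\end{cases} \tag{4}
$$

Indeed, each nonzero term in the expansion gives a walk from $j$ to $i$ of length at most $k$. That walk has at least two edges if the term contains a gain.

Choose vectors $b_j$ such that $C_iA^{r_{ij}-1}B_jb_j\ne0$ for every edge $j\to i$. Let $\mathbb F$ be the field generated by the entries of $A$, $B$, $C$, the $K(\tau)$ and the $b_j$. It is countable, so there are real numbers $z\in(0,\rho)$ and $\theta_1,\dots,\theta_M$ that are algebraically independent over $\mathbb F$. A controller that takes the time to be $\tau$ will apply

$$
\kappa_i(\tau,y)=K_i(\tau)y+\theta_iz^\tau b_i . \tag{5}
$$

We call $\tau$ its *clock*. The last term announces the clock through $z^\tau$ and the sender through $\theta_i$.

A vector is *coded* if it is a finite sum $\sum_{j,k}\theta_jz^k\xi_{jk}$, with $k\in\mathbb Z$ and with the entries of each $\xi_{jk}$ in $\mathbb F$. The coefficients $\xi_{jk}$ are unique, and matrices over $\mathbb F$ act on them separately. For a nonzero coded measurement $y$ of controller $i$, define

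$$
\sigma_i(y)=\max\{k+d_{ij}:\xi_{jk}\ne0\}. \tag{6}
$$

This is the latest announced time, corrected for the delay. Note that $\sigma_i(z^ky)=\sigma_i(y)+k$.

Let $\Phi(\tau,s)$ be the transition matrix under the periodic gains, and define the *nominal trajectory*

$$
\bar x(\tau)=\sum_{s<\tau}\sum_j\theta_jz^s\,\Phi(\tau,s+1)B_jb_j .
$$

The sum is finite by Proposition 1. It solves the noise-free plant equation when all controllers use (5) with the common clock $\tau$. By periodicity and (4),

$$
\bar x(\tau+P)=z^P\bar x(\tau),\qquad C_i\bar x(\tau)\ne0,\qquad \sigma_i(C_i\bar x(\tau))=\tau. \tag{7}
$$

We also need the trajectories that occur before the clocks agree.

**Definition 2.** An *ideal run* with wake-up value $a\in\mathbb Z$ is a noise-free trajectory of coded states in which, at each time, each controller acts as follows.

- If $C_ix\neq0$, it applies (5) with clock $\sigma_i(C_ix)$.
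- If $C_ix=0$, it either *wakes*, applying (5) with clock $a$, or is *idle*, applying zero.

A controller that is not idle is *active*.

### 3.3 Decentralized control algorithm

Put $H=3d+2P$. There are finitely many ideal runs of length $H$ with $x(0)=0$ and $a=0$. Let $\mathcal Y_i^0$ consist of all nonzero values of $C_ix(t)$ in these runs, together with $C_i\bar x(\tau)$ for $0\le\tau<P$. The *codebook* of controller $i$ is

$$
\mathcal Y_i=\bigcup_{k\in\mathbb Z}z^{kP}\mathcal Y_i^0 .
$$

It has finitely many points in any compact set that excludes the origin, and $z^{\sigma_i(p)}\le c|p|$ for all $p\in\mathcal Y_i$.

Let $N$ be a large multiple of $P$, and put $L=z^{-N}$. For large $L$, the boxes $\{y:|y-p|\le L^{-1/8}|p|\}$, $p\in\mathcal Y_i$, are pairwise disjoint.

**Algorithm 1** (the law $\mu_i$).

*Initial data:* the gains $K_i(\cdot)$, the codebook $\mathcal Y_i$ with its labels $\sigma_i$, and $\theta_ib_i$, $z$, $N$.

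*Online routine:*

1. Measure $y_i$. If $y_i=0$, apply $u_i=0$ and skip the remaining steps.
2. If $|y_i-p|\le L^{-1/8}|p|$ for some $p\in\mathcal Y_i$, *recognize* $p$: set $\tau=\sigma_i(p)$.
3. Otherwise *restart*: let $\tau$ be the unique multiple of $N$ with $L^{1/2}|y_i|<z^\tau\le L^{3/2}|y_i|$. We call $z^\tau$ the *amplitude* of the restart.
4. Apply $u_i=\kappa_i(\tau,y_i)$.

Nothing is carried from one sampling instant to the next. The law is piecewise affine, satisfies $\mu_i(Ly)=L\mu_i(y)$, and has finitely many pieces up to this scaling. Distinct amplitudes differ by a factor of at least $L$. With $c$ independent of $L$,

$$
|\mu_i(y)|\le\begin{cases}c|y| & \text{on recognition},\\ c(|y|+\lambda)&\text{on a restart of amplitude }\lambda.\end{cases} \tag{8}
$$

## 4. Synchronization and Stability

We first show that clocks come to agree in ideal runs, and then transfer this to actual trajectories.

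**Lemma 1.** Suppose that some controller is active at time $t_0$ in an ideal run. From time $t_0+3d$ onwards, all controllers are active and share one clock, which increases by one at each step.

*Proof.* Take $t_0=0$, and write $\tau_i(t)$ for the clocks. Let $\Psi(t,s)$ be the transition matrix under the gains actually used, with zero gain for idle controllers. Its entries lie in $\mathbb F$, and

$$
x(t)=\Psi(t,s)x(s)+\sum_{q=s}^{t-1}\ \sum_{j\text{ active at }q}\theta_jz^{\tau_j(q)}\Psi(t,q+1)B_jb_j. \tag{9}
$$

Let $m(t)$ be the largest clock in use at time $t$. Since $C$ is injective, every nonzero coefficient of $x(t)$ is seen by some controller. By (6), all powers of $z$ in $x(t)$ therefore have exponent less than $m(t)$.

*The largest clock propagates.* Suppose that $\tau_j(s)=m(s)$, that $j\to i$ is tight, and that $t=s+d_{ij}$. Consider the coefficient of $\theta_jz^{m(s)}$ in $C_ix(t)$, using (9). The state $x(s)$ contributes nothing to it. By (4), the input of $j$ at time $s$ contributes $C_iA^{r_{ij}-1}B_jb_j\ne0$, and its later inputs contribute nothing. Hence

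$$
C_ix(t)\ne0,\qquad \tau_i(t)\ge m(s)+d_{ij}. \tag{10}
$$

Taking $i=j$ shows that some controller is always active, and that $m(s+1)\ge m(s)+1$.

*It jumps at most once after an initial period.* Let $t\ge d$ and $C_ix(t)\ne0$, and use (9) with $s=0$. A term $\theta_jz^k$ inherited from $x(0)$ has
$$k+d_{ij}\le m(0)-1+d\le m(t-1).$$
A term sent by $j$ at time $q$ reaches $i$ only if $d_{ij}\le t-q$, and then
$$k+d_{ij}\le m(q)+t-q\le m(t-1)+1.$$
Therefore

$$
\tau_i(t)\le m(t-1)+1. \tag{11}
$$

So a jump $m(t)>m(t-1)+1$ at a time $t\ge d$ can only come from a waking controller, and then $m(t)=a$. As $m$ is strictly increasing, this happens at most once.

*Agreement.* One of the intervals $(d-1,2d-1]$ and $(2d-1,3d-1]$ contains no jump. Start at its left endpoint from a controller with the largest clock. Apply (10) along shortest walks of tight edges, followed by loops. At the right endpoint, every controller has the largest clock. From then on, (10) for loops and (11) show that every clock increases by exactly one at each step. ∎

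Say that the actual closed loop is *locked* at time $t$ with clock $\tau$ if every controller used the clock $\tau-k$ at time $t-k$, for $k=1,\dots,2P$.

**Proposition 2 (Synchronization).** The following holds for all sufficiently large $L$. If $x(0)\ne0$ and $|w(t)|+|v(t)|\le|x(0)|/L$ for $t<4H$, then the loop is locked at some time $t\le4H$, with a clock that satisfies $z^\tau\ge|x(0)|/L$.

*Proof.* In this proof, constants depend on neither $L$ nor the trajectory. All inductions have at most $2H$ steps. Put $R(t)=\max_{s\le t}|x(s)|$, and call a restart at time $t$ *strong* if its amplitude is at least $L^{1/4}R(t)$.

*Case 1: there is a strong restart at some $t_0<2H$.* Let $\lambda=z^a$ be the largest amplitude used at $t_0$. Let $t_1\le\infty$ be the first later time at which a larger amplitude is used. Put
$$E=R(t_0)+\lambda/L\le2L^{-1/4}\lambda .$$
For $t_0\le t\le\min(t_1,t_0+H)$, we construct an ideal run $\tilde x$ with wake-up value $a$ such that

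$$
\tilde x(t_0)=0,\qquad |x(t)-\tilde x(t)|\le cE. \tag{12}
$$

Suppose that this has been done up to time $t$, and consider controller $i$.

- If $p=C_i\tilde x(t)\neq0$, then $p\in z^a\mathcal Y_i^0$, because $P$ divides $a$. Hence $|p|\ge\lambda/c$, and $|y_i-p|\le cE\le L^{-1/8}|p|$ for large $L$. The controller recognizes $p$ and uses the ideal clock.
- If $C_i\tilde x(t)=0$, then $|y_i|\le cE$. For $t<t_1$, let the controller wake in the ideal run if it actually restarts with amplitude $\lambda$. Otherwise let it be idle. In that case any restart has amplitude at most $\lambda/L$, so (8) bounds its actual input by $cE$.

For $t<t_1$, the actual and ideal inputs thus differ by at most $cE$. The noise is at most $E$, so (12) holds at $t+1$. Every controller that is active in the ideal run uses the same clock in both runs.

If $t_1\ge t_0+H$, Lemma 1 shows that the loop is locked at $t_0+H$. Only finitely many values of $\tau-a$ are possible, so $z^\tau\ge\lambda/c\ge|x(0)|/L$.

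Otherwise, let $\lambda'\ge L\lambda$ be the largest amplitude used at $t_1$. By (12), $R(t_1)\le c\lambda\le c\lambda'/L$. This restart is therefore strong, and we repeat the construction from $t_1$, now with $E\le c\lambda'/L$. Any controller that restarts during the next $H$ steps has $|y_i|\le cE$. Its amplitude is at most $cL^{1/2}\lambda'<L\lambda'$, and hence at most $\lambda'$. The second construction is not interrupted, and the loop is locked at $t_1+H\le 4H$, with the required clock bound.

*Case 2: there is no strong restart before $2H$.* Let $\lambda$ be the largest integer power of $L$ with $\lambda\le L^{1/2}|x(0)|$. Put $\bar R=\max(|x(0)|,\lambda)$.

By induction using (8), $R(t)\le c\bar R$ for $t\le2H$, and every restart before $2H$ has amplitude at most $\lambda$. Indeed, a larger one would have amplitude at least $L\lambda\ge L^{1/2}\bar R$, and would be strong. Amplitudes smaller than $\lambda$ are at most $L^{-1/2}|x(0)|$.

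If amplitude $\lambda$ is used before time $H$, set $(S,T)=(\bar R,2H)$. If not, set $(S,T)=(|x(0)|,H)$. Either way, $|x(t)|\le cS$ for $t\le T$, and every restart before $T$ has amplitude at most $S$. By Step 3 of the algorithm,

$$
|y_i(t)|\le L^{-1/2}S\quad\text{whenever controller $i$ restarts at a time } t<T. \tag{13}
$$

Suppose that the conclusion fails for a sequence of such trajectories with $L\to\infty$. Rescale each by a power of $z^P$ so that $z^P\le S\le1$, and shift its clocks accordingly. This preserves the codebooks and the gains. Pass to a subsequence on which:

- $T$ is fixed, and so is whether $S=|x(0)|$;
- the pairs $(i,t)$ at which amplitude $\lambda$ is used are fixed;
- the states and inputs converge;
- if amplitude $\lambda$ is used, it either tends to zero or equals a fixed $z^a$.

The limit solves the noise-free plant equation. We check that it is an ideal run. Let $t<T$.

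If $C_ix(t)\to p\ne0$, then (13) shows that controller $i$ eventually recognizes a codeword. These codewords tend to $p$, and the codebook has no nonzero accumulation point. So $p\in\mathcal Y_i$, and the clock eventually equals $\sigma_i(p)$.

If $C_ix(t)\to0$, then by (8) the input tends to zero, unless it is a restart with the fixed clock $a$. In the limit, the controller is idle or wakes.

All limiting measurements are thus coded. Since $C$ has a left inverse over $\mathbb F$, so are the limiting states.

If $S=|x(0)|$, the limiting initial state is nonzero, so some controller is active at $t_0=0$. Otherwise $S=\lambda$, and some controller wakes at a time $t_0<H$. In both cases $t_0+H\le T$. The clocks of active controllers eventually equal their ideal values. By Lemma 1, the actual trajectories are then locked at $t_0+H$ with a fixed rescaled clock $\tau$. For large $L$ we have $z^\tau\ge1/L\ge|x(0)|/L$, a contradiction. ∎

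**Proposition 3.** For sufficiently large $L$, Algorithm 1 stabilizes (3) robustly at rate $\rho$.

*Proof.* Fix $L$ as in Proposition 2. Constants may now depend on it. Every clock chosen by the algorithm satisfies $z^\tau\le c|y_i|$, so

$$
|\mu_i(y)|\le c|y|,\qquad |x^+|\le c(|x|+|w|+|v|). \tag{14}
$$

Let $T\ge4H$ and $\nu=\max_{t<T}(|w(t)|+|v(t)|)$. Suppose that the loop is locked at $t\le T$ with clock $\tau$. During the preceding $2P$ steps, the deviation $e$ from the nominal trajectory obeyed
$$e^+=(A+BKC)e+w+BKv$$
with the periodic gains. Their transition matrix is zero, so $|x(t)-\bar x(\tau)|\le c\nu$.

By (7), $|C_i\bar x(\tau)|\ge z^\tau/c$. If $t<T$ and $\nu/z^\tau$ is below a fixed threshold, every controller therefore recognizes $C_i\bar x(\tau)$ and uses the clock $\tau$. The loop is then locked at $t+1$ with clock $\tau+1$.

Together with Proposition 2, this gives an $\epsilon_T>0$ such that, if $x(0)\neq 0$ and $\nu\le\epsilon_T|x(0)|$, the loop locks by time $4H$ and stays locked up to $T$. At the time of locking, $z^\tau\le c|x(0)|$ by (14). Hence

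$$
|x(T)|\le c_1z^T|x(0)|+c\nu ,
$$

with $c_1$ independent of $T$. Since $z<\rho$, we can fix $T$ so that $c_1z^T\le\rho^T$.

If instead $x(0)=0$ or $\nu>\epsilon_T|x(0)|$, then (14) gives $|x(T)|\le c\nu$. So $|x(T)|\le\rho^T|x(0)|+c\nu$ in all cases. The closed loop is time-invariant, so this bound can be iterated. Using (14) between multiples of $T$ gives (2). ∎

We can now return to the plant (1) and state the main result.

**Theorem 1 (Decentralized stabilizability).** Under Assumptions 1 and 2, the following are equivalent.

1. Every cluster is stabilizable, that is, $\rho_*<1$.
2. There are static piecewise affine laws $u_i=\mu_i(y_i)$, with countably many pieces, that stabilize (1) robustly.
3. There are decentralized controllers, with $u_i(t)$ any function of $t$ and $x_i(0),\dots,x_i(t)$, under which every noise-free trajectory starting near the origin converges to it.

When these hold, the rate in statement 2 can be any $\rho\in(\rho_*,1)$. No decentralized controllers attain a rate below $\rho_*$. In particular, if the signal graph of the whole plant is strongly connected, then static local laws stabilize it if and only if $(A,B)$ is stabilizable.

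*Proof.* (1 ⇒ 2.) Choose $\rho_*<\rho'<\rho$. In each cluster write $x=T_1\xi+T_2\eta$, where $[T_1\ T_2]$ is invertible and the columns of $T_1$ span the reachable subspace. The state $\eta$ has a transition matrix of spectral radius at most $\rho_*$, and is unaffected by $\xi$ and by the inputs of the cluster.

The $\xi$-system, with output matrices $C_iT_1$, is controllable and has an injective stacked output matrix. It has the same Markov parameters as the cluster, so it meets the conditions on (3). The state $\eta$ enters it as process and measurement noise. Apply Proposition 3 to it with rate $\rho'$.

Order the clusters so that each is driven only by earlier ones. The states and inputs of those enter as process noise, and their inputs are bounded by (14). The closed loop is thus a finite cascade of systems that satisfy (2) at rate $\rho'$. A convolution of finitely many sequences $(\rho')^t$ is $O(\rho^t)$, so the cascade satisfies (2) at rate $\rho$.

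(2 ⇒ 3.) This is immediate.

(3 ⇒ 1.) Let $\zeta$ be an uncontrollable eigenvalue of a cluster. Let $g$ be a corresponding left eigenvector that annihilates the input matrix of the cluster, extended by zero to the other subsystems. Take two initial states near the origin that differ only in this cluster and satisfy $g(x(0)-x'(0))\ne0$.

Under decentralized control, all subsystems upstream of the cluster have the same states and inputs in both trajectories. Hence
$$g(x(t)-x'(t))=\zeta^t\,g(x(0)-x'(0)).$$
Convergence of both trajectories requires $|\zeta|<1$, and they cannot both decay at a rate below $|\zeta|$. ∎

**Remark 1.** If $|w|+|v|\le\epsilon|x|$, then (2) and the discrete Gronwall inequality give $|x(t)|\le c(\rho+c\epsilon)^t|x(0)|$. Stability therefore survives sufficiently small errors in $(A,B)$. It also survives rounding of measurements and inputs to a sufficiently fine, fixed relative precision, so the transcendental constants do not call for exact arithmetic on-line. For large uncertainty sets, static feedback can fail even when it is centralized (Shakouri et al., 2026).

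## 5. Coupling Strength and Constraints

Local controllability, the standing assumption of nested distributed MPC, almost always implies the conditions of Theorem 1.

**Corollary 1.** Let every $(A_{ii},B_{ii})$ be controllable, and multiply all off-diagonal blocks of $A$ and $B$ by $\gamma$. For all but finitely many $\gamma\in\mathbb R$, and for every $\rho\in(0,1)$, there are static local laws that stabilize the plant robustly at rate $\rho$.

*Proof.* Assumption 1 holds, and the clusters are the same for all $\gamma\ne0$. Fix one. It is controllable at $\gamma=0$, so some maximal minor of its controllability matrix is a nonzero polynomial in $\gamma$.

For $i\ne j$, the derivative at $\gamma=0$ of its transfer matrix from $u_j$ to $x_i$ is

$$
(\zeta I-A_{ii})^{-1}\big[A_{ij}(\zeta I-A_{jj})^{-1}B_{jj}+B_{ij}\big].
$$

Because $(A_{jj},B_{jj})$ is controllable, this vanishes identically only if $[A_{ij}\ B_{ij}]=0$. Each neighbour edge within the cluster therefore has a Markov parameter that is a nonzero polynomial in $\gamma$. Away from the roots of these finitely many polynomials, Assumption 2 holds and $\rho_*=0$. ∎

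The laws can also serve as the last layer of a predictive controller. Let $\mathbb X$ and $\mathbb U$ be products of local PC-sets.

**Corollary 2.** Suppose that Assumptions 1 and 2 hold, that $\rho_*<1$, and that there is no noise. Let $\mu_i$ be the laws of Theorem 1. There is an $\alpha>0$ such that, for any $x(0)\in\alpha\mathbb X$ and any planned sequences $(\tilde x(t),\tilde u(t))\in\alpha(\mathbb X\times\mathbb U)$, the control

$$
u_i=\tilde u_i+\mu_i(x_i-\tilde x_i)
$$

keeps $(x,u)$ in $\mathbb X\times\mathbb U$ at all times. If the plans converge to zero, so does $x$.

*Proof.* The error $e=x-\tilde x$ satisfies $e^+=Ae+B\mu(e)+\omega$, where $\omega=A\tilde x+B\tilde u-\tilde x^+$. Both $|e(0)|$ and $|\omega|$ are at most $c\alpha$. By Definition 1, $|x|+|u|\le c\alpha$, which gives constraint satisfaction for small $\alpha$. If the plans converge to zero, then $\omega\to0$, and (2) gives $e\to0$. ∎

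In the nested scheme of Baldivieso Monasterios et al. (2016), the plan is the sum of the nominal trajectory and the planned error. With our laws in place of the invariance-inducing ones, sufficiently small scaling constants for the two MPC layers ensure constraint satisfaction without weak coupling.

**Remark 2.** These are existence results. We give no useful estimate of $c$ or $\alpha$, and the design uses the model of a whole cluster. Some growth of $c$ is unavoidable. In the ring $x_i^+=\gamma x_{i-1}+u_i$, an initial error confined to subsystem 1 reaches subsystem $M$ multiplied by $\gamma^{M-1}$, because no controller sees it before it arrives. Thus $c\ge|\gamma|^{M-1}$.

## 6. Illustrative Examples

**Discontinuity is necessary.** Consider three scalar subsystems,

$$
x_1^+=x_1+u_1+u_2+u_3,\qquad x_2^+=x_2+u_1+u_2,\qquad x_3^+=u_1+u_2+u_3 .
$$

The plant and its subsystems are controllable, and the signal graph has every edge except $3\to2$. For every diagonal $K$, the first two columns of $I-A-BK$ are multiples of $(1,1,1)$. So $1$ is a fixed mode, and no linear time-invariant decentralized controller of any order is stabilizing (Wang and Davison, 1973).

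No continuous static laws are asymptotically stabilizing either, even locally. Suppose that some were, and put $s(x_1,x_2)=\mu_1(x_1)+\mu_2(x_2)$. The origin is an equilibrium, so $s(0,0)=0$ and $\mu_3(0)=0$. Any other zero of $s$ gives an equilibrium $(x_1,x_2,0)$. Hence $s$ is nonzero on a punctured disc, and has constant sign there by continuity. Then $x_2$ is nondecreasing along all trajectories that stay near the origin, or nonincreasing along all of them. This contradicts asymptotic stability.

Theorem 1 nevertheless gives static laws with any prescribed rate. The gains

$$
K(0)=\operatorname{diag}(0,-1,0),\quad K(1)=\operatorname{diag}(1,0,0),\quad K(2)=\operatorname{diag}(0,-1,-1),\quad K(3)=0
$$

satisfy Proposition 1. With $q=x_1-x_2$, they send

$$
x\mapsto(q,0,-x_2)\mapsto(2q,q,q)\mapsto(0,0,-2q)\mapsto0 .
$$

Algorithm 1 applies with $b_j=1$, $P=4$, $d=2$ and $H=14$.

**Assumption 2 cannot be dropped.** Consider

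$$
x_1^+=2(x_2-x_3)+u_1,\qquad x_2^+=x_1+u_2+u_3,\qquad x_3^+=u_2+u_3 .
$$

The plant and its subsystems are again controllable, and there is one cluster. However, $u_2$ and $u_3$ have no effect on $x_1$. The decentralized controllers $u_1(t)=-2x_1(t-1)$ and $u_2=u_3=0$, which use memory, bring every state to zero.

Under static laws, the pair $(x_1,\xi)$ with $\xi=x_2-x_3$ evolves by
$$(x_1,\xi)\mapsto(\mu_1(x_1)+2\xi,\ x_1).$$
For every Borel $\mu_1$, this is a bijection that doubles area. The images of a disc cannot remain in a bounded set, so the origin is unstable.

## 7. Conclusions

For discrete-time linear networks with direct local actuation and a strongly connected transfer matrix, stabilizability by static local laws is the same as centralized stabilizability. For cascades of such networks, memory and a time index enlarge neither the class of plants that decentralized control can stabilize nor the range of attainable rates, except possibly at its endpoint. The proof uses a tube whose cross-sections tell each controller the time, and shows that every trajectory finds this tube.

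For these networks, the existence of a stabilizing static layer in distributed MPC therefore does not depend on weak coupling. How large a constrained region of attraction such a layer can provide remains open.
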